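# A SHARP GAP THEOREM FOR MONOTONE KRONECKER PRECONDITIONERS: THE OPTIMAL DIMENSION-FREE LOGDET RATIO IS TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Standard regret proofs for Kronecker preconditioners require a sequence $L_t\otimes R_t$ that never decreases in Loewner order and always dominates the full-matrix Adagrad statistic $H_t$. A recent paper couples the two factors in order to keep such a sequence close to $H_t$ in LogDet divergence. We determine how close an online sequence of this kind can be.

For $m\times n$ gradients, a weighted coupled update has log-determinant at most twice that of the best Kronecker upper bound in hindsight, plus $O(\log\min(m,n))$ per coordinate. For square matrices, it is that paper's undamped fully coupled update. No monotone dominating rule has ratio below $2-O((\log\min(m,n))^{-1/3})$, even with unlimited memory and randomization, and even when the final $H_T$ is exactly a Kronecker product. We also find the exact dimension-free trade-off between the two factors. On $n\times n$ gradients with $n\ge2$, Shampoo and the undamped partially coupled update have ratios $(n+1)/2$ and $n$. Finally, under the paper's stepwise Loewner constraint, its trace bound for square full-rank gradients is optimal up to a constant, even offline. Our lower bounds concern approximation error and regret certificates, rather than regret itself.

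## 1 INTRODUCTION

Full-matrix Adagrad (Duchi et al., 2011) preconditions with the accumulated outer products $H_t$ of the gradients. For a matrix parameter, $H_t$ is too large to store, so Shampoo (Gupta et al., 2018) and its successors replace it by a Kronecker product $\tilde H_t=L_t\otimes R_t$. The Adagrad analysis survives this replacement if $\tilde H_t$ is nondecreasing and dominates $H_t$.

Anonymous (2027), which we call the *source paper*, enforces both conditions through the constraint $\tilde H_t\succeq\tilde H_{t-1}+g_tg_t^\top$, and uses LogDet divergence to design fully and partially coupled updates. Its gap theorem bounds the final distance between $\tilde H_T$ and $H_T$ by a sum of one-step distances, but does not estimate that sum. Two questions remain: a) how do the coupled updates compare with the best Kronecker approximation of $H_T$, and b) could another online rule do better?

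We answer both. The fully coupled update turns out to be a matrix form of the vertex cover algorithm that raises both endpoints of an uncovered edge. It has the same factor of two, and that factor cannot be lowered. Our main contributions are:

- We prove that a **weighted coupled update is 2-competitive in log-determinant** on every gradient stream, with no bound on gradient norms (Theorem 3.1).
- We prove a **lower bound that matches as both dimensions grow**, for all online monotone dominating rules (Theorem 3.2). Dimension-free losses $a$ and $b$ on the two factors are achievable exactly when $1/a+1/b\le1$ (Corollary 3.3).
- We obtain a **sharp gap theorem**. The LogDet divergence is at most twice that of the best Kronecker fit, plus $\log\det H_T$, plus a term depending only on the dimension. Neither coefficient can be lowered uniformly in the dimension (Theorem 3.4).
- We prove a **determinant inequality for the stepwise constraint** on square gradients. It shows that the source paper's trace bound is tight at full rank, and that our additive term has optimal order under that constraint (Theorem 3.5).
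- We compute the **exact ratios of Shampoo and partial coupling**, which grow linearly with the dimension (Proposition 4.1).

### 1.1 PRELIMINARIES

**Notation.** Gradients are $G_t\in\mathbb R^{m\times n}$, with row-major vectorization $g_t$. Put $d=mn$ and $\mu=\min(m,n)$. An integer $1\le r\le\mu$ bounds the ranks of the gradients; $r=\mu$ is always valid. Set $H_0=I$ and $H_t=H_{t-1}+g_tg_t^\top$. The initialization $\epsilon I$ reduces to this one by rescaling. For a positive definite $k\times k$ matrix $A$, let

$$\Phi(A)=\tfrac1k\log\det A,\qquad\text{so that}\qquad \Phi(L\otimes R)=\Phi(L)+\Phi(R).$$

**Admissible rules.** A *rule* chooses $\tilde H_t=L_t\otimes R_t$, with positive definite factors, after seeing $G_1,\dots,G_t$. It may use unlimited memory, private randomness and knowledge of $T$. Streams are chosen independently of its randomness. With $\tilde H_0=I$, the rule is *admissible* if

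$$\tilde H_t\succeq\tilde H_{t-1}\quad\text{and}\quad\tilde H_t\succeq H_t\qquad\text{for all }t.\tag{1}$$

These are the Loewner conditions in the source paper's general regret theorem. Both follow from the *stepwise constraint*

$$\tilde H_t\succeq\tilde H_{t-1}+g_tg_t^\top.\tag{2}$$

**Benchmark.** A *majorant* is a pair $A\succeq I_m$, $B\succeq I_n$ with $A\otimes B\succeq H_T$. Since $H_T\succeq I$, every Kronecker upper bound on $H_T$ has this form after rescaling its factors. Let $\mathrm{OPT}$ be the minimum of $\Phi(A)+\Phi(B)$ over majorants. The *competitive ratio* of a rule is the infimum of those $\gamma$ for which

$$\mathbb E\,\Phi(\tilde H_T)\le\gamma\,\mathrm{OPT}+f(m,n)$$

holds for some function $f$, all $T$ and all streams.

**LogDet divergence.** Write $\mathrm D_{\ell d}(H,K)=\operatorname{tr}(HK^{-1})-\log\det(HK^{-1})-d$. If $K\succeq H$, then $0<\operatorname{tr}(HK^{-1})\le d$, so

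$$\Phi(K)-\Phi(H)-1\ \le\ \tfrac1d\,\mathrm D_{\ell d}(H,K)\ \le\ \Phi(K)-\Phi(H).\tag{3}$$

For admissible rules, minimizing the divergence is therefore the same as minimizing $\Phi$, up to one unit per coordinate.

## 2 RELATED WORK

Gupta et al. (2018) proved that Shampoo satisfies (1), using a rank inequality and a matrix geometric mean. Our verification of (2) adapts their argument. KrADagrad (Mei et al., 2023) maintains domination by updating one factor against the inverse of the other. Xie et al. (2025) showed that the best Kronecker preconditioner for their regret criterion need not be monotone in the statistic. We quantify the cost of imposing monotonicity for the LogDet criterion.

KL-Shampoo (Lin et al., 2025) tracks the LogDet fit with a moving average. The fit itself is the matrix normal maximum likelihood estimate (Dutilleul, 1999). Liu et al. (2026) study Kronecker fits under several Bregman divergences. We know of no earlier worst-case comparison between a monotone coupled update and the best fit in hindsight.

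The closest lower bound is for graphs. Raising both endpoints of an edge is a classical 2-approximation for vertex cover (Bar-Yehuda & Even, 1981). Tang & Zhang (2026) proved that two is optimal for online fractional bipartite vertex cover under edge arrivals, using the blueprints of Assadi et al. (2026). We borrow two ideas from them: charging a gambler's-ruin walk at its first visit to its maximum (Assadi et al.), and finishing with pendant edges (Tang & Zhang). The symmetric, non-quantitative case of Lemma A.2 is essentially their result. We give a self-contained construction of explicit size with unequal masses on the two sides, which is what the full trade-off needs. The matrix upper bound and the transfer to arbitrary, non-diagonal factors require separate arguments.

## 3 OPTIMAL ONLINE KRONECKER FACTORING

### 3.1 A WEIGHTED COUPLED UPDATE

Fix $\lambda\in(0,1)$ and put

$$\kappa=\max\{\lambda m,(1-\lambda)n\},\qquad\alpha=\lambda m/\kappa,\qquad\beta=(1-\lambda)n/\kappa.$$

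Starting from $L_0=I_m$ and $R_0=I_n$, let $W_t=\sqrt r\,L_{t-1}^{-1/2}G_tR_{t-1}^{-1/2}$ and

$$L_t=L_{t-1}^{1/2}(I+W_tW_t^\top)^\alpha L_{t-1}^{1/2},\qquad R_t=R_{t-1}^{1/2}(I+W_t^\top W_t)^\beta R_{t-1}^{1/2}.\tag{4}$$

This takes $O(m^2+n^2)$ memory and $O(m^3+n^3)$ time per step. For $\lambda=n/(m+n)$ we have $\alpha=\beta=1$, and (4) becomes

$$L_t=L_{t-1}+rG_tR_{t-1}^{-1}G_t^\top,\qquad R_t=R_{t-1}+rG_t^\top L_{t-1}^{-1}G_t.$$

This is the undamped fully coupled update of the source paper (its Lemma A.13).

**Theorem 3.1** (Competitive bound for coupled factors)**.** *Update (4) satisfies (2). For every stream of gradients of rank at most $r$, every $T$ and every majorant $(A,B)$,*

$$\Phi(\tilde H_T)\le\frac{\Phi(A)}{\lambda}+\frac{\Phi(B)}{1-\lambda}+\frac{1+\log(1+\mu)}{\lambda(1-\lambda)}.$$

*In particular, $\lambda=1/2$ gives $\Phi(\tilde H_T)\le2\,\mathrm{OPT}+4+4\log(1+\mu)$.*

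*Proof sketch (full proof in Section A.1).* We track $\log\det(L_t+\mu A)$ and $\log\det(R_t+\mu B)$. These grow only when the update raises a direction in which the majorant is not already larger. A supermodularity inequality shows that this happens on at most one of the two sides, up to an error that sums to at most $rd/\mu^2$ over the whole stream. □

### 3.2 A MATCHING LOWER BOUND

**Theorem 3.2** (Lower bound for all admissible rules)**.** *Let $s\ge3$, $1\le p<s$ and $\Lambda\ge2$ be integers. Put $\lambda=p/s$ and suppose $\mu\ge s^62^{s^3}$. There is a random stream of $T=d\Lambda^2$ gradients, each zero or of the form $e_ie_j^\top$, such that $H_T=A\otimes B$ exactly, with $A,B\succeq I$, and every admissible rule satisfies*

$$\mathbb E\,\Phi(\tilde H_T)\ge\Big(1-\frac3s\Big)\,\mathbb E\Big[\frac{\Phi(A)}\lambda+\frac{\Phi(B)}{1-\lambda}\Big].$$

*The expectation on the right is $\log\Lambda$ times a positive number independent of $\Lambda$.*

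*Proof sketch (full proof in Sections A.2–A.4).* The diagonals of $L_t^{-1}$ and $R_t^{-1}$ define an online fractional vertex cover, and Hadamard's inequality bounds its cost by the log-determinants. We reveal a graph whose hidden cover is decided by merging random walks. The rule must put weight on vertices that later turn out to be unnecessary, and monotonicity prevents it from removing that weight. □

Call a pair $a,b>0$ *achievable* if, for every shape, some admissible rule guarantees $\mathbb E\,\Phi(\tilde H_T)\le a\Phi(A)+b\Phi(B)+f(m,n)$ for all streams and majorants.

**Corollary 3.3** (Optimal ratio and trade-off)**.** *The best competitive ratio of an admissible rule lies between $2-O((\log\mu)^{-1/3})$ and $2$. A pair $(a,b)$ is achievable if and only if $1/a+1/b\le1$.*

*Proof.* For the ratio, take $\lambda=1/2$, choose the largest even $s$ allowed by $\mu$, and let $\Lambda\to\infty$. If $1/a+1/b\le1$, apply Theorem 3.1 with $\lambda=1/a$. Otherwise there is a rational $\lambda\in(0,1)$ with $a<1/\lambda$ and $b<1/(1-\lambda)$. Write it with a large denominator $s$, apply Theorem 3.2, and let $\Lambda\to\infty$. □

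### 3.3 A SHARP GAP THEOREM

We now compare with the best Kronecker fit under the source paper's own objective, with no Loewner restriction on the comparator:

$$D_T^*=\inf_{L,R\succ0}\mathrm D_{\ell d}(H_T,L\otimes R).$$

**Theorem 3.4** (Sharp gap theorem)**.** *Update (4) with $\lambda=1/2$ satisfies, on every stream of gradients of rank at most $r$,*

$$\mathrm D_{\ell d}(H_T,\tilde H_T)\le2D_T^*+\log\det H_T+d\,(4\log d+7).$$

*Conversely, let $a,b\ge0$. Suppose that for every $n$ some admissible rule on $n\times n$ gradients guarantees*

$$\mathbb E\,\mathrm D_{\ell d}(H_T,\tilde H_T)\le aD_T^*+b\log\det H_T+f(n)$$

*on all streams. Then $a\ge2$ and $b\ge1$.*

The proof is in Section A.5. The term $\log\det H_T$ is the cost of being both online and monotone. It remains when the best Kronecker fit has no error at all.

### 3.4 THE COST OF THE STEPWISE CONSTRAINT

Constraint (2) has a further cost, which applies even if all gradients are known in advance.

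**Theorem 3.5** (Determinant inequality)**.** *Let $m=n$. Every sequence of positive definite Kronecker products satisfying (2) obeys*

$$e^{\Phi(\tilde H_t)}\ge e^{\Phi(\tilde H_{t-1})}+n\,|\det G_t|^{2/n}.$$

*Consequently, for such sequences with $\tilde H_0=I$:*

*(a) If all $G_t$ are orthogonal matrices, then $\operatorname{tr}(\tilde H_T^{1/2})\ge n^2\sqrt{1+nT}$. For arbitrarily large $T$ there are such streams with $\operatorname{tr}(H_T^{1/2})=n^2\sqrt{1+T/n}$.*

*(b) There is a stream with $H_T=2I$ that forces $\Phi(\tilde H_T)\ge\log(1+n^2)$.*

The proof is in Section A.6. The source paper's regret bound rests on the estimate $\operatorname{tr}(\tilde H_T^{1/2})=O(mn\sqrt{rT})$ for gradients of spectral norm at most one. By (a), no Kronecker sequence satisfying (2) improves this estimate by more than a constant when $r=m=n$. On these streams it is asymptotically at least $n$ times the value for full-matrix Adagrad. By (b), an additive term of order $\log\mu$ in Theorem 3.1 is necessary under (2) for square gradients.

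## 4 COMPARISON ON EXPLICIT STREAMS

### 4.1 SHAMPOO AND PARTIAL COUPLING

Shampoo, scaled to satisfy (1), is

$$\tilde H_t=\Big(I+r\sum_{k\le t}G_kG_k^\top\Big)^{1/2}\otimes\Big(I+r\sum_{k\le t}G_k^\top G_k\Big)^{1/2}.$$

The undamped partially coupled update (Theorem A.14 of the source paper), started at the identity, is

$$L_t=L_{t-1}+\tfrac1nG_tG_t^\top,\qquad R_t=c_tR_{t-1}+rG_t^\top L_t^{-1}G_t,\qquad c_t=\|L_t^{-1/2}L_{t-1}L_t^{-1/2}\|_2.$$

**Proposition 4.1** (Exact ratios)**.** *For $m,n\ge2$, Shampoo has competitive ratio $(1+\max(m,n))/2$, and the partially coupled update has competitive ratio $n$.*

The hard streams use a single row or column (Section A.7). The damped variants in the source paper grow even on zero gradients, so they have no finite ratio.

Table 1: Competitive ratios in log-determinant, for $m,n\ge2$.

| Rule | Ratio |
|---|---|
| Partially coupled | $n$ |
| Shampoo | $(1+\max(m,n))/2$ |
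| Fully coupled | at most $1+\max(m,n)/\mu$ |
| Update (4), $\lambda=1/2$ | at most $2$ |
| Any admissible rule | at least $2-O((\log\mu)^{-1/3})$ |

### 4.2 SMALL DIMENSIONS

Theorem 3.2 needs very large matrices to approach two. A weaker obstruction is already present for $2\times2$ gradients.

**Proposition 4.2** (Logarithmic divergence is unavoidable)**.** *Let $m,n$ be even and let $\Lambda\ge2$ be an integer. There is a random stream of $T=d\Lambda/2$ gradients of Frobenius norm at most one, with $H_T$ exactly Kronecker and $\mathrm{OPT}=\frac12\log\Lambda$, on which every admissible rule satisfies*

$$\mathbb E\,\Phi(\tilde H_T)\ge\tfrac32\,\mathrm{OPT},\qquad\mathbb E\,\mathrm D_{\ell d}(H_T,\tilde H_T)\ge d\big(\tfrac14\log\Lambda-1\big).$$

The proof is in Section A.4. For gradients of Frobenius norm at most one, the scalar rule $\tilde H_t=(1+t)I$ has divergence at most $d\log(1+T)$. For even shapes and $T\ge Cd^2$, with $C$ an absolute constant, the minimax divergence on streams with exactly Kronecker $H_T$ is therefore $\Theta(d\log T)$.

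## 5 CONCLUSION

Among online Kronecker sequences that are monotone and dominate full-matrix Adagrad, the best dimension-free log-determinant ratio is two. Weighted full coupling attains it and every other point of the optimal trade-off, while Shampoo and partial coupling lose a factor linear in the dimension. A better dimension-free guarantee must give up one of the conditions in (1) or the Kronecker form. We have not determined the optimal ratio at a fixed shape: for even shapes of practical size, our bounds leave it between $3/2$ and $2$. Tensors of higher order also remain open.

## REFERENCES

Anonymous. Adaptive regularization through coupled Kronecker factoring. Under review at ICLR, 2027.

S. Assadi, M. Jiang, and M. Xiang. Semi-streaming matching in a single pass II: Greedy is optimal. arXiv:2607.14656, 2026.

R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 1981.

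J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

P. Dutilleul. The MLE algorithm for the matrix normal distribution. *Journal of Statistical Computation and Simulation*, 1999.

V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

F. Hansen and G. K. Pedersen. Jensen's operator inequality. *Bulletin of the London Mathematical Society*, 2003.

W. Lin, S. C. Lowe, F. Dangel, R. Eschenhagen, Z. Xu, and R. B. Grosse. Understanding and improving Shampoo and SOAP via Kullback–Leibler minimization. arXiv:2509.03378, 2025.

B. Liu, W. Zhou, and C. Zhao. Rethinking Bregman divergences in Kronecker-factored optimizers. arXiv:2606.00542, 2026.

J. Mei, A. Moreno, and L. Walters. KrADagrad: Kronecker approximation-domination gradient preconditioned stochastic optimization. *UAI*, 2023.

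Z. G. Tang and Y. Zhang. A tight bound on online vertex cover under edge arrivals. arXiv:2608.04994, 2026.

S. Xie, T. Wang, S. Reddi, S. Kumar, and Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.

## A APPENDIX

### A.1 PROOF OF THE COMPETITIVE BOUND

We use the operator Jensen inequality (Hansen & Pedersen, 2003) for the operator concave function $x^\alpha$, $0<\alpha\le1$. In the form needed here, it says that for $0\preceq X\preceq I$ and $P\succ0$,

$$X^{1/2}P^\alpha X^{1/2}+I-X\preceq\big(X^{1/2}PX^{1/2}+I-X\big)^\alpha.\tag{5}$$

**Lemma A.1** (Supermodularity)**.** *For $W\in\mathbb R^{m\times n}$, put $F(X,Y)=\log\det(I+X^{1/2}WYW^\top X^{1/2})$. If $0\prec X\preceq I_m$ and $0\prec Y\preceq I_n$, then*

$$F(X,I)+F(I,Y)\le F(I,I)+F(X,Y).$$

*Proof.* For $P\succeq0$ let $\phi(P)=\log\det(I+P)-\log\det(X^{-1}+P)$. Its gradient $(I+P)^{-1}-(X^{-1}+P)^{-1}$ is positive semidefinite because $X^{-1}\succeq I$. Hence $\phi(WYW^\top)\le\phi(WW^\top)$. Since $F(I,Y)-F(X,Y)=\phi(WYW^\top)-\log\det X$ for every $Y$, this is the claim. □

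*Proof of Theorem 3.1.* Note that $\alpha,\beta\in(0,1]$ and $\alpha+\beta\ge1$.

**Step 1: The stepwise constraint.** Write the singular value decomposition $W_t=\sum_{i\le k}\sigma_iu_iv_i^\top$, with $k\le r$. After congruence by $\tilde H_{t-1}^{-1/2}$, constraint (2) reads $P\succeq zz^\top$, where

$$P=(I+W_tW_t^\top)^\alpha\otimes(I+W_t^\top W_t)^\beta-I,\qquad z=r^{-1/2}\sum_{i\le k}\sigma_i\,u_i\otimes v_i.$$

The matrix $P$ is positive semidefinite. It has orthonormal eigenvectors $u_i\otimes v_i$ with eigenvalues $(1+\sigma_i^2)^{\alpha+\beta}-1\ge\sigma_i^2$. Thus $P\succeq\sum_i\sigma_i^2(u_i\otimes v_i)(u_i\otimes v_i)^\top\succeq zz^\top$, where the last step is Cauchy–Schwarz.

**Step 2: The cost.** Let $S=\sum_t\log\det(I+W_tW_t^\top)$. By (4), $\log\det L_T=\alpha S$ and $\log\det R_T=\beta S$. Therefore

$$\Phi(\tilde H_T)=(\alpha/m+\beta/n)S=S/\kappa.$$

**Step 3: One step of the potential.** Fix $t$, write $L=L_{t-1}$, $R=R_{t-1}$ and $W=W_t$, and set

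$$X=L^{1/2}(L+\mu A)^{-1}L^{1/2},\qquad Y=R^{1/2}(R+\mu B)^{-1}R^{1/2}.$$

Then $0\prec X\preceq I$, $0\prec Y\preceq I$ and $L^{-1/2}(L_t+\mu A)L^{-1/2}=(I+WW^\top)^\alpha+X^{-1}-I$. By (5),

$$\log\frac{\det(L_t+\mu A)}{\det(L+\mu A)}=\log\det\big(X^{1/2}(I+WW^\top)^\alpha X^{1/2}+I-X\big)\le\alpha F(X,I).$$

In the same way,

$$\log\frac{\det(R_t+\mu B)}{\det(R+\mu B)}\le\beta\log\det(I+Y^{1/2}W^\top WY^{1/2})=\beta F(I,Y).$$

By Lemma A.1, $F(X,I)+F(I,Y)\le\log\det(I+WW^\top)+F(X,Y)$. The last term satisfies

$$F(X,Y)\le\operatorname{tr}(XWYW^\top)=r\,g_t^\top\big((L+\mu A)\otimes(R+\mu B)\big)^{-1}g_t\le\frac r{\mu^2}\,g_t^\top(A\otimes B)^{-1}g_t.$$

**Step 4: Summation.** Since $A\otimes B\succeq H_T$, we have $\sum_tg_t^\top(A\otimes B)^{-1}g_t\le d$. Summing Step 3 over $t$ gives

$$\frac1\alpha\log\frac{\det(L_T+\mu A)}{\det(I+\mu A)}+\frac1\beta\log\frac{\det(R_T+\mu B)}{\det(I+\mu B)}\le S+\frac{rd}{\mu^2}.$$

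By Step 2, the two numerators contribute at least $2S$. Also $I+\mu A\preceq(1+\mu)A$, and likewise for $B$. Hence

$$S\le\frac m\alpha\big(\Phi(A)+\log(1+\mu)\big)+\frac n\beta\big(\Phi(B)+\log(1+\mu)\big)+\frac{rd}{\mu^2}.$$

Divide by $\kappa$. The proof ends with $m/\alpha=\kappa/\lambda$, $n/\beta=\kappa/(1-\lambda)$ and

$$\frac{rd}{\kappa\mu^2}\le\frac{\max(m,n)}\kappa\le\frac1{\lambda(1-\lambda)}.\qquad\square$$

### A.2 A COVERING INSTANCE

A *covering instance* consists of fixed disjoint vertex sets $U$ (left) and $V$ (right), a random finite sequence of edges between them, and a jointly distributed vertex cover $C=C_U\cup C_V$ of those edges.

An *online cover* is a vector $x\ge0$ on $U\cup V$ that depends only on the edges seen so far, never decreases, and satisfies $x_u+x_v\ge1$ on each of those edges. Its *waste* is $\sum_{w\notin C}x_w$ after the last edge. Let $\omega$ be the infimum of the expected waste over all online covers.

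**Lemma A.2** (Merging walks)**.** *Let $p,q\ge1$ be integers with $s=p+q\ge3$, and put $\lambda=p/s$. There is a covering instance with $|U|+|V|\le s^52^{s^3}$, $\mathbb E|C|>0$ and*

$$\mathbb E|C|+\omega\ge\Big(1-\frac1s\Big)^2\Big(\frac{\mathbb E|C_U|}\lambda+\frac{\mathbb E|C_V|}{1-\lambda}\Big).$$

*Proof.* Put $M=s-1$, $\tau=s^3$ and $K_t=2^{\tau-t}$.

**Step 1: Construction.** Vertices are grouped into clusters, which move on the states $0,1,\dots,M$. Initially each interior state $1,\dots,M-1$ holds $K_0$ empty clusters. Round $t=1,\dots,\tau$ has four parts.

1. At each interior state, a uniformly random half of the $K_{t-1}$ clusters moves up by one, and the other half moves down by one. Clusters that reach $0$ or $M$ stop permanently.
2. At state $1$ we create $K_t$ clusters, each with $2^tp^2$ new left vertices. At state $M-1$ we create $K_t$ clusters, each with $2^tq^2$ new right vertices.
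3. Each interior state now holds two groups of $K_t$ clusters. One group came from below or consists of new left vertices. The other came from above or consists of new right vertices. We match the two groups by a fixed procedure and merge each matched pair.
4. Within each merged cluster, we reveal all edges between left and right vertices that have not yet appeared.

After round $\tau$, each remaining cluster performs a simple random walk until it stops, with no more merges or edges. Let $C$ consist of the left vertices that stop at $M$ and the right vertices that stop at $0$. The endpoints of an edge stay in one cluster forever, so $C$ is a vertex cover.

Let $\mathcal F_t$ record all moves through round $t$. Given the past, each interior cluster moves up with probability $1/2$. Each vertex therefore performs a simple random walk with respect to this filtration. Every round creates $2^\tau p^2$ left and $2^\tau q^2$ right vertices, which gives the size bound. By gambler's ruin,

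$$\mathbb E|C_U|=\tau2^\tau p^2/M,\qquad\mathbb E|C_V|=\tau2^\tau q^2/M.\tag{6}$$

**Step 2: Contents of a cluster.** Consider a nearest-neighbor path through interior states, from state $1$ in round $b$ to state $i$ in round $t$. By induction on $t$, using part 3, every cluster at state $i$ after round $t$ contains exactly $2^bp^2$ left vertices that were created in round $b$ and followed this path.

Let $h_i$ be the time at which a simple random walk from $1$ first hits $i$, with $h_i=\infty$ if it hits $0$ first. Summing over $b$ and over paths, the number of left vertices in the cluster that are visiting $i$ for the first time is

$$\sum_{b=1}^t2^bp^2\cdot2^{t-b}\Pr(h_i=t-b)=2^tp^2\Pr(h_i<t).$$

By reflection, the number of right vertices visiting $i$ for the first time is $2^tq^2\Pr(h_j<t)$, where $j=M-i$.

**Step 3: Charging the waste.** Suppose a left vertex $u$ first visits $i$ in round $t$. Given $\mathcal F_t$, it hits $0$ before $i+1$ with probability $1/(i+1)$. In that event $u\notin C$, and its final weight is at least its weight $x_u(t)$ after round $t$. These events are disjoint for different $i$, since each identifies the maximum of the walk.

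The weight $x_u(t)$ is $\mathcal F_t$-measurable. We may therefore charge $x_u(t)/(i+1)$ to this first visit. Likewise, we charge $x_v(t)/(j+1)$ to the first visit of a right vertex $v$ to $i$. The expected waste is at least the expected total charge.

Each cluster is a complete bipartite graph. So there is a $\theta\in[0,1]$ such that all its left weights are at least $\theta$ and all its right weights are at least $1-\theta$. Its charge is thus at least a convex combination of its left and right coefficient sums, and hence at least the smaller one. Summing over the $K_t$ clusters at each state gives

$$\omega\ge2^\tau\sum_{i=1}^{M-1}\sum_{t=1}^\tau\min\Big\{\frac{p^2\Pr(h_i<t)}{i+1},\ \frac{q^2\Pr(h_j<t)}{j+1}\Big\}.$$

**Step 4: Evaluation.** We have $\Pr(h_i<\infty)=1/i$. Moreover,

$$\sum_{t\ge1}\Pr(t\le h_i<\infty)=\mathbb E[h_i;\,h_i<\infty]\le i-1,$$

because $i-1$ is the expected time for a walk from $1$ to reach $\{0,i\}$. It follows that

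$$\frac\omega{2^\tau}\ge\tau\sum_{i=1}^{M-1}\min\Big\{\frac{p^2}{i(i+1)},\frac{q^2}{j(j+1)}\Big\}-(M-1)(p^2+q^2).$$

If $i\ge p$, then $j\le q-1$, so the first fraction is below one and the second is above one. If $i\le p-1$, then $j\ge q$ and the reverse holds. The sum therefore telescopes to

$$p^2\Big(\frac1p-\frac1M\Big)+q^2\Big(\frac1q-\frac1M\Big)=s-\frac{p^2+q^2}M.$$

Adding (6), and using $(M-1)(p^2+q^2)\le s^3=\tau$, gives $\mathbb E|C|+\omega\ge\tau2^\tau(s-1)$. By (6) again,

$$\frac{\mathbb E|C_U|}\lambda+\frac{\mathbb E|C_V|}{1-\lambda}=\frac{\tau2^\tau s^2}{s-1}.$$

Comparing the two expressions proves the lemma. □

### A.3 FROM COVERS TO KRONECKER FACTORS

**Lemma A.3** (Transfer)**.** *Take a covering instance with $N=|U|+|V|\le\mu$, and an integer $\Lambda\ge2$. Put*

$$\rho=\min\Big\{\frac Nm\Big\lfloor\frac mN\Big\rfloor,\ \frac Nn\Big\lfloor\frac nN\Big\rfloor\Big\}\ge1-\frac N\mu.$$

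*There is a random stream of $T=d\Lambda^2$ gradients, each zero or of the form $e_ie_j^\top$, with $H_T=A\otimes B$ and $A,B\succeq I$, such that*

$$\Phi(A)=\frac{\lfloor m/N\rfloor}m|C_U|\log\Lambda,\qquad\Phi(B)=\frac{\lfloor n/N\rfloor}n|C_V|\log\Lambda,$$

*and every admissible rule satisfies*

$$\mathbb E\,\Phi(\tilde H_T)\ge\frac{\rho\log\Lambda}N\big(\mathbb E|C|+\omega\big).$$

*Proof.* **Step 1: The stream.** Give each vertex $w$ its own block $I_w$ of $\lfloor m/N\rfloor$ rows and its own block $J_w$ of $\lfloor n/N\rfloor$ columns. The matrix $H_t$ will stay diagonal, with entries $H_t[i,j]$ indexed by row–column pairs. The gradient $e_ie_j^\top$ adds one to $H_t[i,j]$.

When an edge $(u,v)$ arrives, raise all entries indexed by $I_u\times J_v$ to $\Lambda$. After the last edge, define diagonal matrices $A$ and $B$ as follows. The matrix $A$ has entry $\Lambda$ on the row blocks of $C_U$, the matrix $B$ has entry $\Lambda$ on the column blocks of $C_V$, and all other diagonal entries are one. Since $C$ is a cover, the current statistic is at most $A\otimes B$. Raise it to exactly $A\otimes B$. This uses fewer than $d\Lambda^2$ gradients in total, and we pad with zeros.

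**Step 2: Monotone factors.** Condition on the randomness of the rule. The inequality $\tilde H_t\succeq\tilde H_{t-1}$ says that

$$\lambda_{\min}(L_{t-1}^{-1}L_t)\,\lambda_{\min}(R_{t-1}^{-1}R_t)\ge1.$$

We may multiply $L_t$ and divide $R_t$ by the same scalar. Doing so online, we can assume $L_0=I$, $R_0=I$, $L_t\succeq L_{t-1}$ and $R_t\succeq R_{t-1}$. The factors need not be diagonal or commute.

**Step 3: Extracting a cover.** Define

$$\xi_i=-\log_\Lambda(L_t^{-1})_{ii},\qquad\zeta_j=-\log_\Lambda(R_t^{-1})_{jj}.$$

These numbers are nonnegative and nondecreasing in $t$. Taking diagonal entries in $\tilde H_t^{-1}\preceq H_t^{-1}$ gives

$$\xi_i+\zeta_j\ge\log_\Lambda H_t[i,j].\tag{7}$$

Let $\bar\xi_w$ and $\bar\zeta_w$ be their averages over $I_w$ and $J_w$. By (7), the weights $x_u=\bar\xi_u$ for $u\in U$ and $x_v=\bar\zeta_v$ for $v\in V$ form an online cover.

At time $T$, every $w\in C$ has $\bar\xi_w+\bar\zeta_w\ge1$, because all entries indexed by $I_w\times J_w$ are at least $\Lambda$. For $w\notin C$, the sum $\bar\xi_w+\bar\zeta_w$ is at least the weight $x_w$ after the last edge. Therefore

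$$\mathbb E\sum_w(\bar\xi_w+\bar\zeta_w)\ge\mathbb E|C|+\omega.\tag{8}$$

**Step 4: The determinant.** Hadamard's inequality, applied to $L_T^{-1}$ and $R_T^{-1}$, gives

$$\Phi(\tilde H_T)\ge\log\Lambda\Big(\frac1m\sum_i\xi_i+\frac1n\sum_j\zeta_j\Big)\ge\frac{\rho\log\Lambda}N\sum_w(\bar\xi_w+\bar\zeta_w).\tag{9}$$

Combine (8) and (9). □

### A.4 PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 3.2.* Apply Lemma A.3 to the instance of Lemma A.2 with $q=s-p$. The assumption on $\mu$ gives $\rho\ge1-1/s$. Also $\Phi(A)\le|C_U|\log\Lambda/N$ and $\Phi(B)\le|C_V|\log\Lambda/N$. The two lemmas then give the claimed inequality with the factor $(1-1/s)^3\ge1-3/s$. The last assertion follows from the formulas for $\Phi(A)$ and $\Phi(B)$. □

*Proof of Proposition 4.2.* Use a single edge $(u,v)$, and let $C$ be $\{u\}$ or $\{v\}$ according to a fair coin. Then $N=2$, $|C|=1$ and $\omega=1/2$. In Lemma A.3 we have $\rho=1$, so

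$$\Phi(H_T)=\tfrac12\log\Lambda,\qquad\mathbb E\,\Phi(\tilde H_T)\ge\tfrac34\log\Lambda.$$

The construction uses only $d(\Lambda-1)/2$ nonzero gradients, so we may pad to length $d\Lambda/2$ instead. The divergence bound follows from (3). □

### A.5 PROOF OF THE SHARP GAP THEOREM

*Proof of Theorem 3.4.* **Upper bound.** For any positive definite Kronecker product $K$, put $y=\operatorname{tr}(H_TK^{-1})$. Then $yK\succeq H_T$. Using $\log(y/d)\le y/d-1$, we get

$$d\cdot\mathrm{OPT}\le\log\det K+d\log y\le\mathrm D_{\ell d}(H_T,K)+\log\det H_T+d\log d.$$

Take the infimum over $K$, and apply (3) and Theorem 3.1. The additive term per coordinate is $2\log d+4+4\log(1+\mu)$. This is at most $4\log d+7$, since $1+\mu\le2\sqrt d$.

**Necessity of $b\ge1$.** Use Theorem 3.2 with $\lambda=1/2$. Here $D_T^*=0$, and (3) gives

$$\mathbb E\,\mathrm D_{\ell d}(H_T,\tilde H_T)\ge(1-6/s)\,\mathbb E\log\det H_T-d.$$

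Letting $\Lambda\to\infty$ shows that $b\ge1-6/s$. This holds for every even $s\ge4$.

**Necessity of $a\ge2$.** Fix the instance of Lemma A.2 with $p=q$, and take $m=n\ge N$. Repeat the construction of Lemma A.3 with two changes. Each block is a single row or column. In the last phase we raise only the entries indexed by $I_w\times J_w$, for $w\in C$, to $\Lambda$.

The proof of (8) and the first inequality in (9) are unchanged, so

$$\mathbb E\log\det\tilde H_T\ge n\,(\mathbb E|C|+\omega)\log\Lambda.$$

Now $\log\det H_T\le N^2\log\Lambda$. We still have $A\otimes B\succeq H_T$, so (3) gives $D_T^*\le n|C|\log\Lambda$. Insert these bounds and (3) into the assumed guarantee, divide by $\log\Lambda$, and let $\Lambda\to\infty$:

$$n\,(\mathbb E|C|+\omega)-N^2\le a\,n\,\mathbb E|C|+bN^2.$$

Letting $n\to\infty$ and using Lemma A.2 gives $a\ge2(1-1/s)^2$. Finally let $s\to\infty$. □

### A.6 PROOF OF THE DETERMINANT INEQUALITY

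*Proof of Theorem 3.5.* **Step 1: Whitening.** Congruence by $\tilde H_{t-1}^{-1/2}$ turns (2) into $L\otimes R\succeq I+zz^\top$, where $L,R\succ0$ and $z$ is the vectorization of $Z=L_{t-1}^{-1/2}G_tR_{t-1}^{-1/2}$. We have

$$\varphi:=\Phi(L\otimes R)=\Phi(\tilde H_t)-\Phi(\tilde H_{t-1}),\qquad|\det Z|^{2/n}=|\det G_t|^{2/n}e^{-\Phi(\tilde H_{t-1})}.$$

It suffices to prove $e^\varphi-1\ge n|\det Z|^{2/n}$. If $\varphi=0$, then $L\otimes R=I$ and $Z=0$. So assume $\varphi>0$.

**Step 2: A Kronecker bound on the increment.** The function $\log(e^x-1)$ is concave on $(0,\infty)$. Its tangent at $\varphi$ has slope $\theta=e^\varphi/(e^\varphi-1)$. Hence $e^x-1\le(e^\varphi-1)e^{\theta(x-\varphi)}$ for all $x\ge0$. Applying this to the logarithms of the eigenvalues of $L\otimes R$ gives

$$zz^\top\preceq L\otimes R-I\preceq(e^\varphi-1)e^{-\theta\varphi}\,L^\theta\otimes R^\theta.$$

Therefore

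$$(e^\varphi-1)e^{-\theta\varphi}\ge\|L^{-\theta/2}ZR^{-\theta/2}\|_F^2\ge n|\det Z|^{2/n}e^{-\theta\varphi}.$$

The last step is the AM–GM inequality for the squared singular values. This proves the inequality.

**Step 3: Consequences.** For orthogonal gradients, summing over $t$ gives $e^{\Phi(\tilde H_T)}\ge1+nT$. By AM–GM, $\operatorname{tr}(\tilde H_T^{1/2})\ge n^2e^{\Phi(\tilde H_T)/2}$.

Consider the $n2^n$ matrices obtained by multiplying a cyclic shift matrix by a diagonal sign matrix. They are orthogonal, and the outer products of their vectorizations sum to $2^nI$. Cycling through them gives $H_T=(1+T/n)I$ whenever $n2^n$ divides $T$, which proves (a). One pass through them, each scaled by $2^{-n/2}$, gives $H_T=2I$ and $n\sum_t|\det G_t|^{2/n}=n^2$. This proves (b). □

### A.7 RATIOS OF SHAMPOO AND PARTIAL COUPLING

*Proof of Proposition 4.1.* **Lower bounds.** Present each gradient $e_ie_1^\top$, for $1\le i\le m$, exactly $\Lambda-1$ times. Then $H_T=I_m\otimes\operatorname{diag}(\Lambda,1,\dots,1)$ and $\mathrm{OPT}=(\log\Lambda)/n$.

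Shampoo's left statistic is at least $\Lambda I$, and its right statistic is at least $\operatorname{diag}(\Lambda,1,\dots,1)$. So $\Phi(\tilde H_T)\ge\frac{n+1}2\mathrm{OPT}$. The analogous stream on one row gives the ratio $(m+1)/2$.

For partial coupling, $L_T\succeq(\Lambda/n)I$. The increments of $L_t$ have rank one and $m\ge2$, so $c_t=1$ throughout and $R_T\succeq I$. Thus $\Phi(\tilde H_T)\ge n\,\mathrm{OPT}-\log n$. Let $\Lambda\to\infty$.

**Upper bounds.** Let $(A,B)$ be an optimal majorant. Take the partial trace over the right factor in $H_T\preceq A\otimes B$, and use $B\succeq I$:

$$nI+\sum_tG_tG_t^\top\preceq\operatorname{tr}(B)\,A\preceq n\det(B)\,A.\tag{10}$$

Together with its counterpart for the other factor, this gives for Shampoo

$$\Phi(\tilde H_T)\le\frac{1+m}2\Phi(A)+\frac{1+n}2\Phi(B)+\log r+\frac12\log d.$$

For partial coupling, (10) gives $\Phi(L_T)\le\Phi(A)+n\Phi(B)\le n\,\mathrm{OPT}$. Since $c_t\le1$,

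$$\operatorname{tr}R_T\le n+rn\sum_t\operatorname{tr}\big(L_t^{-1}(L_t-L_{t-1})\big)\le n+rn\log\det L_T.$$

By AM–GM, $\Phi(R_T)\le\log(1+rd\cdot\mathrm{OPT})$. Hence every $\gamma>n$ is a valid competitive factor. □
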